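# On Scheduling Computational DAGs for All Cache Sizes at Once: Constant-Factor Optimality under Bounded Fan-Out without Recomputation

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower bounds on data movement are derived for one level of a memory hierarchy at a time, but a program must use the same order of operations for all levels. Orders that suit every cache size are known for particular algorithms. It is also known that some computational directed acyclic graphs (CDAGs) have no such order.

In this paper, we show that bounded fan-out guarantees one, in the red-blue pebble game without recomputation. Every CDAG of out-degree $\Delta$ has a single schedule that serves all cache sizes $S$. With $13S$ words of cache, it performs at most $8$ times the minimum number of stores, and at most $8(\Delta+1)$ times the minimum total I/O, achievable with $S$ words. The schedule is built in polynomial time from schedules that are optimal for the individual sizes.

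Neither the extra cache nor a dependence on $\Delta$ can be avoided. Enlarging the cache by a factor below $2$ is insufficient even at degree two. For two cache sizes, with a constant enlargement of at least $4$, the worst-case loss is $\Theta(\sqrt\Delta)$.

We also prove that, at bounded out-degree, the lower bounds obtained by adding the space requirements of disjoint sub-CDAGs are tight up to a constant factor in cache size and a logarithmic factor in I/O.

**Keywords:** red-blue pebble game, I/O complexity, computational DAG, memory hierarchy, cache-oblivious schedule

## 1 Introduction

The speed of a computation is often set by the rate at which its data can be moved. A processor reaches main memory through several caches, and any link in this chain can be the bottleneck. To know what a computation requires of a machine, one must know which amounts of traffic on all these links can be achieved together.

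The standard theory treats each link separately. The red-blue pebble game of Hong and Kung [15] defines the least traffic $\mathit{IO}(S)$ that a CDAG needs with one cache of size $S$. Elango, Rastello, Pouchet, Ramanujam and Sadayappan [11] bound this quantity by decomposing the CDAG, apply the bound to each level of a hierarchy, and compare the result with the machine balance of that level. This gives necessary conditions for efficient execution and raises two questions. *Can one execution meet the bounds of all levels together? How much is lost by decomposing the CDAG?*

Cache-oblivious algorithms answer the first question for several structured computations, including matrix multiplication, the FFT and regular stencils [12, 13]. For general CDAGs the answer is negative: Bilardi and Peserico [3] found computations in which every schedule loses a polynomial factor on one of two machines. For bounded out-degree, the approximation algorithm of Carpenter et al. [9] extends to hierarchies, but loses polylogarithmic factors in both cache size and traffic.

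We show that bounded out-degree alone makes both losses constant. The CDAG needs no geometry or recursive structure, and the constants do not depend on its size or on the number of levels.

This paper makes the following contributions.

- It proves that every CDAG of bounded out-degree has one schedule that is optimal at all cache sizes, up to constant factors in cache size and I/O. For stores alone, no degree bound is needed (Theorem 2).
- It proves that, at bounded out-degree, decomposition with exact space requirements determines the I/O complexity up to a constant factor in cache size and a logarithmic factor in I/O (Theorem 3).
- It extends the schedule to cores that share a hierarchy, with additional cache depending on the number of cores and the depth of the CDAG. It also treats LRU caches and, for bounded degree and at a logarithmic loss, tall caches with multiword lines (Theorems 4–6).
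- It shows that a cache enlargement of at least $2$ is necessary. For two cache sizes and an enlargement of $4$ or any larger constant, it determines the worst-case effect of out-degree $\Delta$ to be $\Theta(\sqrt\Delta)$ (Theorems 7 and 8).

All comparisons are between executions of the same CDAG without recomputation. As usual in pebble games, a schedule may depend on the whole CDAG, and instruction fetches are not charged. Our merging algorithm is efficient, but finding the optimal single-cache schedules that it merges is NP-hard [7, 18].

## 2 Background

### 2.1 Computational Model

**Definition 1 (CDAG).** A CDAG $C=(I,V,E,O)$ consists of a finite directed acyclic graph $(V,E)$, a set $I\subseteq V$ of inputs, which have no predecessors, and a set $O\subseteq V$ of outputs.

As in [11], a source need not be an input and a sink need not be an output. The vertices of $U=V\setminus(I\cup O)$ are called *temporaries*. We write $n=|V|$, $\delta$ for the maximum in-degree, and $\Delta$ for the maximum out-degree, or *fan-out*. A *schedule* is a topological order of $V$.

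### 2.2 The Red-Blue-White Pebble Game

We use the game of [11], also known as one-shot red-blue pebbling. Red pebbles represent the cache, blue pebbles represent slow memory, and white pebbles prevent recomputation.

**Definition 2 (RBW pebble game).** There are $S$ red pebbles and unlimited blue and white pebbles. Initially each input has a blue pebble. The moves are:

- **R1 (Load).** Place a red pebble on a vertex that has a blue one. Add a white pebble if it has none.
- **R2 (Store).** Place a blue pebble on a vertex that has a red one.
- **R3 (Compute).** If a non-input vertex has no white pebble and all its predecessors have red pebbles, place a red and a white pebble on it.
- **R4 (Delete).** Remove a red pebble.

A game is complete when all vertices have white pebbles and all outputs have blue ones. Its cost is the number of loads and stores.

All games below are complete. A vertex *fires* when it receives its white pebble. The order of firing is a schedule, which the game is said to *follow*. A game exists exactly when $S\ge\delta+1$, and we call such an $S$ *feasible*.

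Let $\mathit{IO}(S)$ be the minimum cost and $\mathit{St}(S)$ the minimum number of stores. Let $\mathit{IO}_\tau(S)$ be the minimum cost among games that follow $\tau$. Non-integer cache sizes are rounded down.

### 2.3 Wavefronts and Spill Plans

The *net* $N(v)$ of a vertex $v$ consists of $v$ and its immediate successors. Given a linear order $\sigma$ of $V$, a subset of $V$ is *live at* a vertex $x$ if it has a member at or before $x$ and a member at or after $x$.

The *width* $w_\sigma(\mathcal N)$ of a family $\mathcal N$ of subsets is the largest number of them that are live at one vertex. We identify each value with its net, so that $w_\sigma(U')$ is defined for every $U'\subseteq U$. The live values are essentially the schedule wavefront of [11].

**Definition 3 (Plan).** A plan $(\sigma,F,s)$ consists of a schedule $\sigma$, a set $F\subseteq U$ of *spilled* values, and an integer size $s\ge1$ such that $w_\sigma(U\setminus F)\le s$. Let $q(s)$ be the minimum of $|F|$ over plans of size $s$.

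**Lemma 1 (Plans and games).**

(a) A game with $S$ red pebbles yields a plan of size $S$ whose spilled values are the temporaries that the game stores. Consequently,
$$\mathit{St}(S)\ge |O\setminus I|+q(S),\qquad \mathit{IO}(S)\ge |I\cup O|+q(S).$$

(b) A plan $(\sigma,F,s)$ yields a game that follows $\sigma$, uses $s+\delta+1$ red pebbles, makes $|O\setminus I|+|F|$ stores, and has cost at most $(\Delta+1)(|I\cup O|+|F|)$.

*Proof.* (a) A temporary that is never stored cannot regain a red pebble. It therefore keeps its red pebble from its own firing until all its successors have fired. At most $S$ such values are live at any vertex. In addition, each input is loaded and each vertex of $O\setminus I$ is stored.

(b) Keep each value of $U\setminus F$ red while it is live. Load each input when $\sigma$ reaches it, and store each vertex of $F\cup(O\setminus I)$ when it is computed. Delete these values from the cache at once and reload them for each use. Each causes at most $\Delta+1$ transfers, and at most $\delta+1$ of them are red at a time. ∎

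## 3 Cache-Oblivious Schedules

Suppose that $\sigma_1$ is a good schedule for a small cache and $\sigma_2$ is a good schedule for a large cache of size $s_2$. A natural way to combine them is to cut $\sigma_2$ into consecutive pieces and execute each piece in the order $\sigma_1$.

The difficulty is where to cut. Each cut may separate $s_2$ values from their uses, so short pieces are expensive for the small cache. Reordering a long piece may make too many values live for the large cache.

Our rule is to *cut the schedule of the large cache according to the spills of the small cache*. A piece ends once it contains the nets of $s_2$ values that $\sigma_1$ spills. These values are few enough to fit in a cache of size $O(s_2)$, and numerous enough to pay for the cut. The rule can be iterated without compounding the losses.

### 3.1 Merging

**Lemma 2 (Merging).** Let $(\sigma_k,F_k,s_k)$, $1\le k\le L$, be plans for $C$. In polynomial time one can construct a schedule $\tau$ and a partition of $U$ into *zones* $Z_1,\dots,Z_{L+1}$ such that
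$$w_\tau(Z_k)\le 3s_k\quad\text{and}\quad |Z_{k+1}|\le 2|F_k|\qquad(1\le k\le L).$$

*Proof.* For $k=L,\dots,1$ we construct an ordered partition $\mathcal P_k$ of $V$ into blocks and a set $U_k\subseteq U$. They satisfy the following invariant: $U_k\cap F_k=\emptyset$, and every net of $U_k$ lies inside one block of $\mathcal P_k$.

Start with $\mathcal P_L=(V)$, $U_L=U\setminus F_L$ and $Z_{L+1}=F_L$.

For $k\ge2$, scan each block of $\mathcal P_k$ in the order $\sigma_k$ and divide it into pieces. *Close* the current piece as soon as it entirely contains at least $s_k$ nets of $U_k\cap F_{k-1}$. The last piece of a block may remain unclosed. The *end* of a piece is its last vertex under $\sigma_k$. Replacing each block by the sequence of its pieces gives $\mathcal P_{k-1}$. Set
$$Z_k=\{u\in U_k:\ u\in F_{k-1}\text{ or }N(u)\text{ meets more than one piece}\},\qquad U_{k-1}=U_k\setminus Z_k.$$
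The invariant is preserved. Finally, set $Z_1=U_1$. Let $\tau$ list the blocks of $\mathcal P_1$ in order, each arranged according to $\sigma_1$.

*Validity.* The relative order of two vertices in $\tau$ is decided by one of the $\sigma_k$. It is the one used when they are first separated, or $\sigma_1$ if they never are. Every $\sigma_k$ respects the edges, so $\tau$ is a schedule. Moreover, every block of every $\mathcal P_k$ is an interval of $\tau$.

*Sizes.* The bound on $Z_{L+1}$ is immediate. Fix $2\le k\le L$, and let $\Lambda(x)$ be the set of values of $U_k$ that are live at $x$ under $\sigma_k$. Since $U_k\cap F_k=\emptyset$, we have $|\Lambda(x)|\le s_k$.

The closed pieces are disjoint, and each contains at least $s_k$ nets of $F_{k-1}$. There are thus at most $|F_{k-1}|/s_k$ of them over all blocks. If a net of $U_k$ meets several pieces, the first of these is closed, and the net belongs to $\Lambda(b)$ for the end $b$ of that piece. Hence at most $|F_{k-1}|$ nets of $U_k$ meet several pieces, and $|Z_k|\le2|F_{k-1}|$.

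*Widths.* Keep $k$ fixed. Let $x$ lie in a piece $J$ of a block $X$ of $\mathcal P_k$. Let $b$ be the end of $J$, and let $a$ be the end of the preceding piece of $X$, if there is one.

Consider a net of $Z_k$ that is live at $x$ under $\tau$. It lies inside $X$, because blocks are intervals of $\tau$. It has a member in $J$ or an earlier piece, and a member in $J$ or a later piece. One of three cases applies.

1. It meets an earlier piece. Then it belongs to $\Lambda(a)$.
2. It meets a later piece or contains $b$. Then it belongs to $\Lambda(b)$.
3. It lies inside $J\setminus\{b\}$. Then it belongs to $F_{k-1}$. There are fewer than $s_k$ such nets, since $J$ was not closed before $b$.

Thus $w_\tau(Z_k)\le3s_k$.

Finally, a net of $Z_1$ that is live at $x$ under $\tau$ lies in the block of $\mathcal P_1$ containing $x$. On that block $\tau$ agrees with $\sigma_1$, so $w_\tau(Z_1)\le s_1$. ∎

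The bound on $w_\tau(Z_k)$ holds however the pieces are rearranged later. The bound on $|Z_k|$ refers only to the original set $F_{k-1}$. For these two reasons, no factor accumulates from one level to the next.

### 3.2 One Schedule for All Cache Sizes

We now select plans whose sizes grow geometrically and whose spill counts decrease geometrically. Selection of this kind is standard in incremental and simultaneous approximation [14, 16].

**Theorem 1 (Merging any family of plans).** Given a finite nonempty family of plans for $C$, one can construct in polynomial time a schedule $\tau$, a partition of $U$ into zones $Z_1,Z_2,\dots$, and a nondecreasing function $i(s)$ with the following property. For every plan $(\sigma,F,s)$ in the family,
$$\sum_{k\le i(s)}w_\tau(Z_k)\le12s,\qquad |Z_{i(s)+j}|\le2^{3-j}|F|\quad(j\ge1).$$
In particular, $\tau$ has a plan of size $12s$ that spills at most $8|F|$ values.

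*Proof.* Round each size up to a power of two, and let $s_1$ be the smallest rounded size. For a power of two $t\ge s_1$, let $f(t)$ be the smallest spill count among the given plans of rounded size at most $t$.

Given $s_k$, let $s_{k+1}$ be the smallest power of two with $f(s_{k+1})\le f(s_k)/2$. Stop if $f(s_k)=0$ or if no such power exists. Apply Lemma 2 to plans that attain $f(s_1),\dots,f(s_L)$, regarded as plans of sizes $s_1,\dots,s_L$.

Consider a given plan $(\sigma,F,s)$ with rounded size $t<2s$. Let $i=i(s)$ be the largest index with $s_i\le t$. The selection rule gives $f(s_i)\le2f(t)\le2|F|$. Since the $s_k$ are distinct powers of two,
$$\sum_{k\le i}w_\tau(Z_k)\le3\sum_{k\le i}s_k<6s_i<12s.$$
For the remaining zones,
$$|Z_{i+j}|\le2f(s_{i+j-1})\le2^{2-j}f(s_i)\le2^{3-j}|F|.$$
Spilling all these zones proves the last assertion. ∎

Apply Theorem 1 to optimal plans of sizes $1,\dots,n$. For $S>n$ put $i(S)=i(n)$, noting that $q(n)=0$. We obtain a schedule $\tau$ and zones that depend only on $C$ and satisfy, for every $S\ge1$,
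$$\sum_{k\le i(S)}w_\tau(Z_k)\le12S,\qquad |Z_{i(S)+j}|\le2^{3-j}q(S)\quad(j\ge1).\tag{1}$$

**Theorem 2 (Cache-oblivious schedule).** Every CDAG of out-degree at most $\Delta$ has a schedule $\tau$ with the following property. For every feasible $S$, some RBW game that follows $\tau$ and uses $13S$ red pebbles makes at most $8\,\mathit{St}(S)$ stores and has cost at most $8(\Delta+1)\,\mathit{IO}(S)$. In particular,
$$\mathit{IO}_\tau(13S)\le8(\Delta+1)\,\mathit{IO}(S)\qquad\text{for all feasible }S.$$

*Proof.* By (1), $\tau$ has a plan of size $12S$ with at most $8q(S)$ spilled values. Apply Lemma 1(b), using $\delta+1\le S$, and compare with Lemma 1(a). ∎

The same argument applies to games that are not optimal. Given executions tuned for any number of cache sizes, it produces in polynomial time one schedule within the same factors of each. At bounded out-degree, any approximation algorithm for one cache therefore gives one for all caches at once, with constant additional losses.

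### 3.3 Tightness of Decomposition

A related cutting argument answers the second question of the introduction. For $X\subseteq V$, let $C[X]$ be the induced sub-CDAG, in which a temporary $u\in X$ has net $N(u)\cap X$. Its *space requirement* $\omega(X)$ is the minimum width of its temporaries over all schedules of $C[X]$.

**Definition 4 (Decomposition bound).**
$$D(S)=\max\sum_j\max\{\omega(X_j)-S,\,0\},$$
where the outer maximum is over all families of pairwise disjoint subsets $X_j\subseteq V$.

Sums of this form underlie the lower bounds of [4, 11]. The new part of the next theorem is the upper bound.

**Theorem 3 (Tightness of decomposition).** For every CDAG and every $S\ge1$,
$$D(S)\le q(S),\qquad q(2S)\le4\sum_{j\ge0}D(2^jS)\le4\lceil\log_2n\rceil D(S).$$
Consequently, for feasible $S$,
$$\mathit{IO}(S)\ge|I\cup O|+D(S),\qquad \mathit{IO}(3S)\le(\Delta+1)\bigl(|I\cup O|+4\lceil\log_2n\rceil D(S)\bigr).$$

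*Proof.* Restricting a plan $(\sigma,F,S)$ to $X$ shows that $\omega(X)\le S+|F\cap X|$. Summing over disjoint sets gives $D(S)\le q(S)$.

For the upper bound, we maintain an ordered partition of $V$ in which no edge goes from a later block to an earlier one. At stage $k$, every block $X$ satisfies $\omega(X)\le2^kS$. Start with the single block $V$ and any $k\ge1$ for which $2^kS\ge n$.

For $k\ge2$, scan each block $X$ along a schedule of $C[X]$ of width at most $2^kS$. Maintain a run $J$ of consecutive vertices, initially empty. Add the next vertex $b$ to $J$ unless $\omega(J\cup\{b\})>2^{k-1}S$. In that case call $b$ a *separator*, make $J$ and $\{b\}$ new blocks, and start a new run. The final run also becomes a block, and empty blocks are discarded. All new blocks have space requirement at most $2^{k-1}S$.

The sets $J\cup\{b\}$ belonging to the separators of this stage are disjoint. Each contributes more than $2^{k-2}S$ to the sum defining $D(2^{k-2}S)$. The number of separators is therefore at most
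$$\frac{D(2^{k-2}S)}{2^{k-2}S}.$$

Say that a temporary is *broken* at this stage if its net in $C$ lies in one old block but in no new block. Such a net is live at a separator in the schedule used to scan the old block. Each separator accounts for at most $2^kS$ of them. At most $4D(2^{k-2}S)$ temporaries are thus broken at stage $k$.

On reaching stage $1$, concatenate schedules of width at most $2S$ for the blocks, and spill all broken temporaries. Every other net lies inside one block, so this is a plan of size $2S$. Its spill count is at most $4\sum_{j\ge0}D(2^jS)$.

The function $D$ is nonincreasing and vanishes for arguments at least $n$, which gives the logarithmic bound. The statements about $\mathit{IO}$ follow from Lemma 1. ∎

The logarithm disappears for power laws. If $\alpha>0$ and $D(s)\le As^{-\alpha}$ for all $s\ge S$, then $q(2S)\le4AS^{-\alpha}/(1-2^{-\alpha})$.

The theorem uses exact space requirements. The single-vertex min-cuts of [11] are one way to estimate these from below, and we do not claim that they always suffice.

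## 4 I/O Upper Bounds for Hierarchical and Parallel Machines

Throughout this section, $\tau$ and the zones are those of (1).

### 4.1 Vertical Data Movement in a Multi-core Node

Consider $p$ cores that share an inclusive hierarchy of explicitly managed caches with feasible capacities $S_1\le\dots\le S_h$. Level $h+1$ is an unbounded main memory. In one step, up to $p$ vertices fire, each having all its predecessors fired in earlier steps.

In any execution, the transfers between levels $l$ and $l+1$ can be serialized into an RBW game with $S_l$ red pebbles. There are therefore at least $\mathit{IO}(S_l)$ of them. This is the vertical lower bound of [11] with one cache per level.

**Theorem 4 (Vertical I/O cost).** Let $d$ be the number of vertices on a longest path of $C$. With shared caches of capacities $12S_l+p(d+\delta+1)$, one execution takes at most $n/p+d$ steps and makes at most
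$$8(\Delta+1)\,\mathit{IO}(S_l)$$
transfers between levels $l$ and $l+1$, for every $l\le h$. For $p=1$, capacities $13S_l$ suffice.

*Proof.* The *home* of a value of $Z_k$ is the first level $l$ with $i(S_l)\ge k$, or main memory if there is none. Inputs and outputs have their home in main memory. Move each computed value to its home, fetch it from there for each use, and discard each temporary after its last use.

Only inputs, outputs and values of zones beyond $i(S_l)$ cross between levels $l$ and $l+1$. Each crosses at most $\Delta+1$ times, so (1) and Lemma 1(a) give the traffic bound. For $p=1$, follow $\tau$. The capacity bound is then that of Theorem 2.

For general $p$, fire in each step the first $p$ ready vertices of $\tau$, or all ready vertices if there are fewer. Every step fires $p$ vertices or shortens the longest unfired path. This bounds the number of steps.

We bound the space by the premature-vertex argument of [5, 6]. At the start of a step, let $x$ be the first unfired vertex of $\tau$, and let $Y$ be the prefix of $\tau$ ending at $x$. Any earlier step that fired a vertex outside $Y$ also fired all ready vertices of $Y$. Since $Y$ is closed under predecessors, that step shortened the longest unfired path in $Y$. There were at most $d-1$ such steps. By the end of the current step, at most $pd$ vertices outside $Y$ have fired.

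A value in $Y$ that is still needed is live at $x$ under $\tau$. Hence the zones up to $i(S_l)$ occupy at most $12S_l+pd$ words during the step. The operands and results in transit occupy at most $p(\delta+1)$ more. ∎

### 4.2 Automatic Replacement and Cache Lines

The zones also define a memory layout. A sequential program then needs no knowledge of the cache sizes, even for moving data.

**Theorem 5 (Fixed addresses).** Each value can be assigned one address so that, for every feasible $S$, executing $\tau$ makes at most $8(\Delta+1)\mathit{IO}(S)$ accesses outside the first $12S$ addresses. On a fully associative LRU cache with $24S$ one-word lines, this program has at most $16(\Delta+1)\mathit{IO}(S)+12S$ misses.

*Proof.* The lifetimes of the values of $Z_k$ are intervals, so they can be colored with $w_\tau(Z_k)$ addresses. Allocate the zones consecutively, followed by the inputs and outputs. By (1), the zones up to $i(S)$ lie within the first $12S$ addresses. Every other value is accessed at most $\Delta+1$ times, which proves the first claim.

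For LRU, use the phase argument of [19]. Divide the accesses into maximal consecutive phases with at most $24S$ distinct addresses. An address misses at most once per phase. A phase with $a$ accesses outside the first $12S$ addresses thus has at most $a+12S$ misses. Every phase except the last has $a\ge12S$. Summing proves the second claim. ∎

Now consider the ideal-cache model [12], with $M$ words, lines of $B$ words, and optimal replacement. We use the cache-oblivious priority queue of Arge et al. [2], which has the following guarantees. A queue that holds at most $N$ elements occupies $O(N)$ consecutive words. For $n\ge\max\{N,M\}$, a sequence of $m$ insertions and minimum-deletions takes $O(m\log n)$ time. If $M\ge B^2$, it causes $O((m/B)\log_{M/B}n+M/B)$ misses, including the initial filling of the cache.

**Theorem 6 (Cache lines).** Suppose that $\delta$ and $\Delta$ are bounded by a constant, and that the inputs and outputs are to be held in arrays in prescribed orders. There is one program for $C$, independent of $M$ and $B$, that causes
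$$O\!\left(\frac{\mathit{IO}(M/c)}{B}\log_Mn+\frac MB\right)$$
misses whenever $\max\{c,B^3\}\le M\le n$. The constant $c$ and the implied constant depend only on the degree bound.

*Proof.* We use time-forward processing [10], with one queue for each nonempty zone and one for $I\cup O$. A waiting value is keyed by the position in $\tau$ of its next use, with ties broken by vertex number.

The inputs are inserted by an initial scan. To compute a vertex, extract its operands, which have the smallest keys in their queues. Then insert the result and the operands, if they are still needed. An output with no further use receives a key beyond $n$ according to its place in the output array. The outputs are extracted at the end.

The queue of $Z_k$ performs $O(|Z_k|)$ operations and holds at most $w_\tau(Z_k)$ values. Lay out the queues consecutively in zone order.

Put $S=\lfloor M/c\rfloor$ and $r=\lceil2\log_2M\rceil$, where $c$ is sufficiently large. The ideal cache does at least as well as the following fixed division of its space.

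1. By (1), the queues of the zones up to $i(S)$ occupy $O(S)$ consecutive words. Keep them and the constant-size workspace in one quarter of the cache. This costs $O(M/B)$ misses.
2. Divide half of the cache equally among the next $r$ zones and the queue of $I\cup O$. Each share has $M'=\Theta(M/\log M)$ words, so $M'\ge B^2$ and $\log(M'/B)=\Omega(\log M)$. These queues perform $O(\mathit{IO}(S))$ operations in total. They cause $O((\mathit{IO}(S)/B)\log_Mn+M/B)$ misses.
3. By (1), the remaining zones contain at most $8q(S)/M^2$ values. Charge a miss for every access to their queues. This gives $O(q(S)(\log n)/M^2)$ misses, which is within the bound because $M^2\ge B\log_2M$.

The remaining quarter of the cache serves the accesses in item 3 and the two scans. The scans cost $O(1+|I\cup O|/B)$ misses. ∎

An execution with $S$ words of fast storage that moves indivisible values and does not recompute needs at least $\mathit{IO}(S)/B$ line transfers. Apart from the initial filling, Theorem 6 is therefore within $O(\log_Mn)$ of every such execution with $M/c$ words. This factor is constant when $M\ge n^\varepsilon$ for a fixed $\varepsilon>0$.

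## 5 Evaluation

We first relate the results to machine balance, and then examine which of their losses are necessary.

### 5.1 Machine Balance and Iterative Solvers

Let $\beta_l$ be the bandwidth between levels $l$ and $l+1$ of a processor's hierarchy, divided by its peak operation rate. The analysis of [11] shows that a computation is bandwidth bound unless
$$\mathit{IO}(S_l)\le\beta_l\,|V\setminus I|\qquad\text{for every }l.\tag{2}$$

Theorem 4 gives an approximate converse. If (2) holds, one execution respects all the balance constraints after the caches are enlarged by $13$ and the bandwidths by $8(\Delta+1)$.

The out-degree is bounded for FFTs and comparator networks. It is also bounded for Jacobi and Gauss–Seidel sweeps on any mesh of bounded degree, however irregular, when the coefficients are constants of the program as in [11].

A few values of large fan-out do no harm. If all but $g$ vertices have out-degree at most $\Delta$, keep the exceptional values red once they have fired. Theorem 2 then holds with $13S+g$ red pebbles. This covers $T$ iterations of the conjugate gradient method on such a mesh, with fixed summation trees. The exceptions are the two broadcast scalars of each iteration, so $g=2T$.

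### 5.2 Necessity of a Larger Cache

The examples in the rest of this section have no inputs or outputs. The added $1$ in the statements ensures that the gaps do not arise merely from a zero optimum.

**Theorem 7 (Cache enlargement).** For every $1\le c<2$ and every $R\ge1$, there are a CDAG with $\delta,\Delta\le2$ and feasible sizes $S_1<S_2$ such that every schedule $\tau$ satisfies
$$\mathit{IO}_\tau(cS_j)>R\,(\mathit{IO}(S_j)+1)\qquad\text{for }j=1\text{ or }j=2.$$

*Proof.* Choose integers $W\ge7$ with $c(W+2)\le2W$, and $r>W+4R(4W+1)$.

*Construction.* Take directed chains $X_1,\dots,X_r$ and $Y_1,\dots,Y_r$, each with $m$ *data* vertices. Join each data vertex of $X_i$ to the corresponding data vertex of $Y_i$. The $m$ data values of $X_i$ form *bundle* $i$. Impose the following precedences.

- **P1.** $X_j$ precedes $Y_i$ whenever $i-W\le j\le i$.
- **P2.** $X_j$ precedes every $Y_i$ whenever $j>r-W$.
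- **P3.** $Y_i$ precedes $Y_j$ whenever $j\le W<i$.

To enforce a precedence, append a new *control* vertex to the earlier chain, prepend one to the later chain, and join the two by an edge. All data vertices of the earlier chain must then fire before those of the later one. Degrees remain at most two.

Choose $m>R$, and at least two more than the number of control vertices. Then $m$ red pebbles suffice to hold all control values and to advance along one chain. Set $S_1=2m$ and $S_2=(W+2)m$.

*The large cache.* Execute $X_r,\dots,X_{r-W+1}$. For $i=r,\dots,W+1$, execute $X_{i-W}$ and then $Y_i$. Finish with $Y_1,\dots,Y_W$. At most $W+1$ bundles are held at a time, so $\mathit{IO}(S_2)=0$.

*The small cache.* Execute the chains $X_j$ with $j\le W$ or $j>r-W$, storing their bundles. For $i=W+1,\dots,r$, execute $X_i$ if this has not been done, and then $Y_i$. Finish with $Y_1,\dots,Y_W$. Only $2W$ bundles are stored and reloaded, so $\mathit{IO}(S_1)\le4Wm$.

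*An arbitrary schedule.* Call bundle $i$ *open* when all data vertices of $X_i$ have fired and none of $Y_i$ has. Each value of an open bundle is red or has been stored. Let $t_i$ be the moment just before the first data vertex of $Y_i$ fires.

List the indices $W+1,\dots,r$ by increasing $t_i$. Let $i_1>\dots>i_h=W+1$ be the successive minima of this list, and put $i_0=r+1$. At time $t_{i_g}$, no data vertex of any $Y_j$ with $j<i_{g-1}$ has fired. For $j>W$ this holds by the choice of $i_g$, and for $j\le W$ it follows from P3. By P1 and P2, all bundles with indices in
$$[i_g-W,\ i_g]\ \cup\ [i_{g-1}-W,\ i_{g-1}-1]$$
are open at that time.

Suppose that $i_{g-1}-i_g>W$ for some $g$. The two intervals are then disjoint, so $2W+1$ bundles are open together. Since $cS_2\le2Wm$, we get $\mathit{IO}_\tau(cS_2)\ge m>R$.

Otherwise, the intervals $[i_g-W,i_g]$ with $g\ge1$ cover $\{1,\dots,r-W\}$. A minimal subcover splits into two families of disjoint intervals. Hence at least $(r-W)/(2(W+1))$ of the intervals are pairwise disjoint. With $cS_1\le4m$ red pebbles, each forces at least $(W-3)m\ge(W+1)m/2$ of its own values to be stored. Therefore
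$$\mathit{IO}_\tau(cS_1)\ge(r-W)m/4>R(4Wm+1).\qquad∎$$

### 5.3 The Effect of Fan-Out

For two cache sizes, the dependence on the out-degree can be determined up to a constant factor.

**Theorem 8 (Fan-out).**

(a) For every CDAG of out-degree at most $\Delta$ and all feasible $S_1\le S_2$, there is a schedule $\tau$ with
$$\mathit{IO}_\tau(S_1)\le(11+5\sqrt\Delta)\,\mathit{IO}(S_1),\qquad \mathit{IO}_\tau(4S_2)\le3\,\mathit{IO}(S_2).$$

(b) For all integers $c\ge1$ and $k\ge12c$, there are a CDAG with $\delta=2$ and $\Delta=k^2$, and feasible sizes $S_1<S_2$, such that every schedule $\tau$ satisfies
$$\mathit{IO}_\tau(cS_j)\ge\frac{\sqrt\Delta}{48c}\,(\mathit{IO}(S_j)+1)\qquad\text{for }j=1\text{ or }j=2.$$

*Proof of (a).* A *splitting* partitions each net $N(v)$, $v\in V$, into $\lambda(v)$ nonempty *groups*. Its *excess* is $\sum_v(\lambda(v)-1)$. Splittings and games are related in both directions.

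Given a game with $S$ red pebbles, group the members of $N(v)$ by the placement of a red pebble on $v$ that is in force when they fire. The groups have width at most $S$. Every placement after the first is a load, so the excess is at most the cost of the game.

Conversely, suppose that a splitting of excess $e$ has width at most $S$ under a schedule. Keep $v$ red while one of its groups is live. Store $v$ if it is not an input and either is an output or has several groups. Each group not containing $v$ needs at most one load. This game uses $S$ red pebbles and costs at most $|I\cup O|+2e$.

Take optimal games for $S_1$ and $S_2$. Let them have schedules $\sigma_j$, group counts $\lambda_j(v)$, and excesses $e_j\le\mathit{IO}(S_j)$. In the second splitting, *mark* every group of $v$ unless $\lambda_1(v)=\lambda_2(v)=1$. At most $e_1+2e_2$ groups are marked.

Cut $\sigma_2$ into pieces, closing a piece as soon as it entirely contains at least $S_2$ marked groups. There are at most $(e_1+2e_2)/S_2$ closed pieces. Let $\tau$ execute the pieces in order, each according to $\sigma_1$.

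For the large cache, use the second splitting. As in Lemma 2, a group that is live under $\tau$ at a vertex of a piece $J$ falls into one of three classes:

- It is live under $\sigma_2$ at the end of $J$ or of the preceding piece. There are at most $2S_2$ such groups.
- It is marked and lies inside $J$ without its end. There are fewer than $S_2$ such groups.
- It is unmarked and lies inside $J$. It is then also a group of the first splitting and is live at that vertex under $\sigma_1$. There are at most $S_1$ such groups.

The width is thus at most $4S_2$, and the cost is at most $|I\cup O|+2e_2\le3\mathit{IO}(S_2)$.

For the small cache, intersect the groups of the first splitting with the pieces. The resulting splitting has width at most $S_1$ under $\tau$. Put $a_v=\lambda_1(v)-1$, and let $b_v+1$ be the number of pieces that $N(v)$ meets. At most $S_2$ groups of the second splitting cross each boundary between pieces, so
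$$\sum_vb_v\le e_2+(e_1+2e_2).$$
The net $N(v)$ now has at most $\min\{\Delta+1,(a_v+1)(b_v+1)\}$ groups. Its contribution to the excess is at most
$$a_v+b_v+\min\{\Delta,a_vb_v\}\le a_v+b_v+\sqrt{\Delta a_vb_v}\le\left(1+\tfrac12\sqrt\Delta\right)(a_v+b_v).$$
Finally, $\sum_v(a_v+b_v)\le2e_1+3e_2\le5\mathit{IO}(S_1)$. The cost is therefore at most $(11+5\sqrt\Delta)\mathit{IO}(S_1)$.

*Proof of (b).* Let $m=2c(k+2)$, and take sources $x_1,\dots,x_m$. Add $k$ directed chains. Each consists of a *head*, then $k$ *passes*, then a *tail*, and each of these parts has $m$ vertices. The $j$th head vertex of a chain feeds its $j$th tail vertex. The source $x_j$ feeds the $j$th vertex of every pass. Set $S_1=k+2$ and $S_2=2m+2$.

With $S_2$ red pebbles, keep the sources red and execute the chains one after another. This gives $\mathit{IO}(S_2)=0$.

With $S_1$ red pebbles, compute and store the sources and the heads. Then advance the $k$ chains in lockstep, so that each load of a source serves all of them. Reload the heads to compute the tails. The cost is $m+3km$, so $\mathit{IO}(S_1)+1\le4km$.

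Now fix $\tau$. Call a chain *active* from the completion of its head until its tail starts. If more than $3c$ chains are active together, at least $(3c+1)m$ head values are still needed. Since $cS_2\le3cm$, it follows that $\mathit{IO}_\tau(cS_2)\ge m\ge k$, which suffices.

Otherwise, the intervals of activity can be colored with $3c$ colors, and at least $k/(3c)$ of them are pairwise disjoint. These contain at least $k^2/(3c)$ passes that do not overlap in time. With $cS_1=m/2$ red pebbles, at least $m/2$ sources must be loaded or computed during each such pass. Sources are computed only $m$ times in all. Hence
$$\mathit{IO}_\tau(cS_1)\ge\frac{k^2m}{6c}-m\ge\frac{k^2m}{12c}=\frac{k}{48c}\cdot4km.\qquad∎$$

## 6 Related Work

Hong and Kung [15] introduced the red-blue pebble game, and Savage [17] extended it to memory hierarchies. Elango et al. [11] developed the parallel RBW framework from which our questions arise. Their decomposition theorem restricts one game to disjoint sub-CDAGs and adds the costs to prove lower bounds. Lemma 2 uses the same additivity to pay for the cuts in an upper bound.

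Algorithms that are optimal for many hierarchies at once go back to Aggarwal et al. [1], and were developed into the cache-oblivious framework by Frigo et al. [12]. These results, like those for stencils [13], use the structure of a particular computation.

Bilardi and Peserico [3] studied portability for general CDAGs. They showed that memory can be managed portably once the schedule is fixed, and Theorem 5 is in the spirit of that result. They also proved a polynomial separation when the schedule is free, so the existence of such a gap is due to them. Theorem 2 excludes it at bounded fan-out, without recomputation and with constant cache enlargement. Theorem 8 quantifies it in terms of the fan-out.

To our knowledge, the closest general positive result is that of Carpenter et al. [9]. For bounded out-degree, they give a polynomial-time algorithm that loses $O(\log^{3/2}n)$ in both cache size and I/O, and they extend it to multi-level hierarchies. We do not improve their polynomial-time guarantee for one cache. We show that serving all cache sizes costs only a constant factor more than serving each separately.

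Bilardi, Pietracaprina and D'Alberto [4] relate access complexity to the space complexity of subgraphs by two techniques. The simpler one gives lower bounds only, while the other refines the method of Hong and Kung and gives almost matching bounds. Theorem 3 supplies a nearly matching upper bound for plain sums over disjoint subgraphs, when recomputation is excluded.

The passage from sequential to shared-cache schedules in Theorem 4 follows Blelloch, Gibbons and Matias [5, 6]. Böhnlein, Papp and Yzelman [7] study pebbling with private caches, which our theorems do not cover. For multiword lines, Brodal and Fagerberg [8] proved that permuting has no optimal cache-oblivious algorithm even with a tall cache. Some non-constant loss must therefore be expected in the setting of Theorem 6.

## 7 Conclusion

Without recomputation and at bounded fan-out, the levels of a memory hierarchy make compatible demands on a schedule. One order of operations meets all their I/O complexities, up to constant factors in capacity and traffic. Level-by-level analysis therefore characterizes the vertical data movement of these computations, and decomposition with exact space requirements captures each level up to a logarithmic factor in traffic.

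Three quantitative questions remain. The least cache enlargement that permits a constant loss in I/O lies between $2$ and $13$. For all cache sizes at once, the worst-case loss due to fan-out lies between $\Omega(\sqrt\Delta)$ and $O(\Delta)$. We also do not know whether the logarithm in Theorem 3 is the true worst-case gap.

## References

[1] A. Aggarwal, B. Alpern, A. K. Chandra, and M. Snir. A model for hierarchical memory. *STOC*, 1987.

[2] L. Arge, M. A. Bender, E. D. Demaine, B. Holland-Minkley, and J. I. Munro. An optimal cache-oblivious priority queue and its application to graph algorithms. *SIAM J. Comput.*, 36(6), 2007.

[3] G. Bilardi and E. Peserico. A characterization of temporal locality and its portability across memory hierarchies. *ICALP*, 2001.

[4] G. Bilardi, A. Pietracaprina, and P. D'Alberto. On the space and access complexity of computation DAGs. *WG*, 2000.

[5] G. E. Blelloch and P. B. Gibbons. Effectively sharing a cache among threads. *SPAA*, 2004.

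[6] G. E. Blelloch, P. B. Gibbons, and Y. Matias. Provably efficient scheduling for languages with fine-grained parallelism. *J. ACM*, 46(2), 1999.

[7] T. Böhnlein, P. A. Papp, and A. N. Yzelman. Red-blue pebbling with multiple processors: Time, communication and memory trade-offs. arXiv:2409.03898, 2024.

[8] G. S. Brodal and R. Fagerberg. On the limits of cache-obliviousness. *STOC*, 2003.

[9] T. Carpenter, F. Rastello, P. Sadayappan, and A. Sidiropoulos. Brief announcement: Approximating the I/O complexity of one-shot red-blue pebbling. *SPAA*, 2016.

[10] Y.-J. Chiang, M. T. Goodrich, E. F. Grove, R. Tamassia, D. E. Vengroff, and J. S. Vitter. External-memory graph algorithms. *SODA*, 1995.

[11] V. Elango, F. Rastello, L.-N. Pouchet, J. Ramanujam, and P. Sadayappan. On characterizing the data movement complexity of computational DAGs for parallel execution. Inria Research Report 8522, arXiv:1404.4767, 2014.

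[12] M. Frigo, C. E. Leiserson, H. Prokop, and S. Ramachandran. Cache-oblivious algorithms. *FOCS*, 1999.

[13] M. Frigo and V. Strumpen. Cache oblivious stencil computations. *ICS*, 2005.

[14] A. Goel and I. Post. One tree suffices: A simultaneous O(1)-approximation for single-sink buy-at-bulk. *FOCS*, 2010.

[15] J.-W. Hong and H. T. Kung. I/O complexity: The red-blue pebble game. *STOC*, 1981.

[16] G. Lin, C. Nagarajan, R. Rajaraman, and D. P. Williamson. A general approach for incremental approximation and hierarchical clustering. *SIAM J. Comput.*, 39(8), 2010.

[17] J. E. Savage. Extending the Hong-Kung model to memory hierarchies. *COCOON*, 1995.

[18] R. Sethi. Complete register allocation problems. *SIAM J. Comput.*, 4(3), 1975.

[19] D. D. Sleator and R. E. Tarjan. Amortized efficiency of list update and paging rules. *Commun. ACM*, 28(2), 1985.
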